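# Equal interference for all! How far sensing atoms extend the dynamic range of multichannel thresholding in generic dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multichannel $p$-thresholding is known to recover Gaussian sparse signals with balanced variances. This paper studies how much imbalance the best sensing dictionary can tolerate, for noiseless signals, arbitrarily many channels and $K=d+m$ atoms in $\mathbb R^d$. Let $R$ be the ratio of the largest to the smallest variance. The known coherence criterion never certifies all supports of size $S$ beyond $R=(K/S)(d/m)$.

First, we find a sharp threshold at $m\sim(d^2/2)^{1/3}$. Below it, for every full spark dictionary and every $R$, some sensing dictionary recovers all supports. Above it, almost every dictionary has a finite limit on $R$, already for supports of two atoms. Second, for random dictionaries with $d^{2/3}\ll m\ll d$ and $2\le S<K$, we show that with high probability this limit is $(K/S)\,4^{(1+o(1))d/m}$. For random dictionaries with $K\ge 2d$ and $2\le S<2d$ it is $O(d/S)$. The constructions make the interference equal across sensing atoms instead of making it small.

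**Key-words:** sparse representation, multichannel data, thresholding, sensing dictionary, dynamic range, quantisation.

## 1 Introduction

Thresholding correlates the data with one test vector per atom and keeps the atoms with the largest scores. Gribonval, Rauhut, Schnass and Vandergheynst [8] showed that for jointly sparse Gaussian signals it performs far better than its worst case analysis predicts. Their guarantee needs coefficients of comparable size, and this restriction leads them on to simultaneous matching pursuit. They also allow the test vectors to form a separate *sensing dictionary*, and suggest that this freedom could give better guarantees. We ask how much of the restriction it can remove.

Sensing dictionaries were developed by Schnass and Vandergheynst [16, 17], and adapted to nonuniform random supports by Ruetz and Schnass [15]. These designs make the correlations between non-matching atoms small. Eldar and Rauhut [4] sharpened the probability estimates of [8] under a balance condition of the same form. Other work recovers large supports by changing the problem, either with a new measurement matrix in each channel [14] or by fitting the covariance matrix [6]. We know of no earlier determination of what thresholding can do with the best sensing dictionary for a given generic dictionary.

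Small correlations turn out to be the wrong goal when the redundancy is low. A strong atom does no harm if it adds the same energy to every score. Its correlations with the sensing atoms must then have equal modulus, but their signs are free. We show that these signs give an exponential gain, and an unlimited one below a sharp threshold. Matching converses hold for all sensing dictionaries.

### 1.1 Signal model

The dictionary $\Phi$ is a $d\times K$ matrix of rank $d$ with unit columns $\varphi_k$. Its *excess* is $m=K-d\ge1$. As in [8], but without noise, we observe
$$Y=\Phi_\Lambda\Sigma^{1/2}U,$$
where $|\Lambda|=S<K$, $\Sigma=\operatorname{diag}(\sigma_k^2)_{k\in\Lambda}$ is positive definite, and $U$ is an $S\times N$ standard Gaussian matrix. The *dynamic range* is measured in power, as $\sigma_{\max}^2/\sigma_{\min}^2$.

### 1.2 Recovery problem

**Thresholding algorithm.** A sensing dictionary is any $d\times K$ matrix $\Psi$ with columns $\psi_k$. We impose no normalisation on them. For $1\le p\le\infty$, $p$-thresholding *succeeds* if
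$$\min_{i\in\Lambda}\|\psi_i^\star Y\|_p>\max_{\ell\notin\Lambda}\|\psi_\ell^\star Y\|_p .$$

**Largest dynamic range.** Call $\Psi$ *$(S,R)$-separating* if the success probability tends to one as $N\to\infty$, for every support of size $S$ and every $\Sigma$ of dynamic range at most $R$. By Lemma 2.1 this does not depend on $p$. We study
$$R_S(\Phi):=\sup\{R\ge1:\text{ some }\Psi\text{ is }(S,R)\text{-separating}\},$$
with $\sup\emptyset=0$. Thus $\Psi$ may depend on $\Phi$, $S$ and $R$, but not on $\Lambda$, $\Sigma$ or the data.

## 2 Technical tools and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, $\circ$ for the entrywise product, and $\bar J$ for the complement of an index set. The standard basis vectors are $e_i$. Rows of matrices are treated as vectors.

### 2.1 The interference matrix

Set $M=\Psi^\star\Phi$ and $W=M\circ M$. Choosing $\Psi$ amounts to choosing the rows $M_i$ freely in the row space of $\Phi$. Let $x_k=\sigma_k^2$ on $\Lambda$ and $x_k=0$ elsewhere. Then $\psi_k^\star Y$ has independent centred Gaussian entries of variance $v_k=(Wx)_k$.

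**Lemma 2.1.** *Let $a=\min_{i\in\Lambda}v_i$ and $b=\max_{\ell\notin\Lambda}v_\ell$. If $a>b$, then $p$-thresholding fails with probability at most*
$$K\exp(-A_p(N)\gamma^2),\qquad \gamma=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}\ge\frac{a-b}{4a},$$
*where $A_1(N)=N/\pi$ and $A_p(N)\to\infty$ for every $p$. If $a\le b$, it fails with probability at least $1/2$ for every $N$ and $p$.*

*Proof.* The first part is the argument of [8, Section 5]. For a standard Gaussian $\xi\in\mathbb R^N$, put
$$A_p(N)=\frac{(\mathbb E\|\xi\|_p)^2}{2\max(1,N^{2/p-1})}.$$
Each one-sided relative deviation of $\|\xi\|_p$ by $\gamma$ from its mean has probability at most $e^{-A_p(N)\gamma^2}$. Use $(1-\gamma)\sqrt a=(1+\gamma)\sqrt b$ and a union bound.

For the second part, take $i\in\Lambda$ and $\ell\notin\Lambda$ with $v_i\le v_\ell$. The case $v_i=0$ is clear. Otherwise $\psi_i^\star Y/\sqrt{v_i}$ and $\psi_\ell^\star Y/\sqrt{v_\ell}$ are exchangeable. ∎

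So $\Psi$ is $(S,R)$-separating exactly when $a>b$ for every $x$ with $S$ nonzero entries, all in $[1,R]$.

### 2.2 Gaussian matrices

A *random dictionary* has independent atoms, uniform on the sphere. It is obtained by normalising the columns of a standard Gaussian matrix $\Gamma$. The definitions above make sense for $\Gamma$ too. If its squared column norms are within a factor $\lambda$ of each other, then a sensing dictionary that is $(S,\lambda R)$-separating for one of $\Phi,\Gamma$ is $(S,R)$-separating for the other. We may take $\lambda=2$ except with probability $2Ke^{-cd}$.

The row space of $\Gamma$ is a uniformly distributed subspace. We therefore identify it with $\ker Z$, where $Z$ is an $m\times K$ standard Gaussian matrix with columns $z_k$. The constraint on $M$ becomes
$$ZM_i=0\quad\text{for all }i. \tag{2.1}$$

Besides Gaussian concentration for Lipschitz functions, we use three standard facts.

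* **(G1)** $\|Z\|\le3\sqrt K$ except with probability $e^{-K/2}$.
* **(G2)** For a fixed $J$ with $2\le|J|=n\le m-4$, and $u\ge1$, we have $\|Z_J^\dagger\|\le eu\sqrt m/(m-n+1)$ except with probability $u^{-(m-n)}$ [9, Proposition 10.4].
* **(G3)** For a fixed $J$ with $|J|=4m$, the set $Z_J[-1,1]^J$ contains the Euclidean ball of radius $m$, except with probability $e^{-cm}$.

The last is a form of Kashin's representation [11]. Gordon's comparison inequality [7] gives
$$\mathbb E\min_{\|y\|=1}\|Z_J^\star y\|_1\ge|J|\sqrt{2/\pi}-\sqrt{|J|m}>1.1\,m,$$
and concentration and duality yield (G3).

### 2.3 Subspaces close to a random kernel

Let $V_1,\dots,V_r$ be linearly independent and let $P$ be the orthogonal projection onto their span. If $\rho_i$ is the distance from $V_i$ to the span of the others, the dual basis vectors have norms $1/\rho_i$. Expanding $P$ in these two bases gives
$$\|ZP\|_*\le\sum_i\|ZV_i\|/\rho_i . \tag{2.2}$$

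The next lemma, proved in Appendix A, says that a family of subspaces with few parameters stays away from a random kernel.

**Lemma 2.2.** *Let $V(y)$ be an $r\times K'$ matrix, $r\le K'\le K$, depending linearly on $y\in\mathbb R^D$, where $2\le D\le2K$. When it has rank $r$, let $P(y)$ be the orthogonal projection onto its row space. Let $Z'$ be an $m'\times K'$ standard Gaussian matrix with $m'\ge2r$. For $0<t\le1\le\rho$,*
$$\mathbb P\Big(\|Z'\|\le\rho\text{ and }\exists y:\ \|Z'P(y)\|_*\le tr\sqrt{m'}\Big)\le\Big(\frac{C_0K^4\rho}{t}\Big)^{D}(C_0t)^{r(m'-r)},$$
*where $C_0\ge1$ is an absolute constant.*

## 3 Main results

We begin with the benchmark. Without noise, the hypothesis of [8, Theorem 5.2] for dynamic range $R$ reads
$$R\,\max_{\ell\notin\Lambda}\sum_{k\in\Lambda}W_{\ell k}<\min_{i\in\Lambda}W_{ii}. \tag{3.1}$$
The usual argument for the Welch bound limits its reach.

**Proposition 3.1.** *If (3.1) holds for all supports of size $S$, then $R<\dfrac KS\cdot\dfrac dm$.*

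*Proof.* The matrix $(M_{\ell k}/M_{kk})$ has trace $K$ and rank at most $d$, so its squared Frobenius norm is at least $K^2/d$. Hence some $\ell$ has $\sum_{k\ne\ell}W_{\ell k}/W_{kk}\ge m/d$. Let $\Lambda$ index the $S$ largest terms of this sum. ∎

For small excess the true limit is infinite. Recall that $\Phi$ has *full spark* if any $d$ of its atoms are independent, which holds for almost every dictionary.

**Theorem 3.2 (Threshold for unlimited dynamic range).**

*(a) If $d/m\ge\sqrt{2m}+5$, then for every full spark $\Phi$ and every $R\ge1$ there is a sensing dictionary that is $(S,R)$-separating for all $S<K$.*

*(b) If $d/m\le\sqrt{2m}-5$, then for almost every $\Phi$ we have $R_S(\Phi)<\infty$ for all $2\le S<K$.*

The transition therefore occurs at
$$K=d+(d^2/2)^{1/3}+O(d^{1/3}).$$
For example, take $d=10^4$. Part (a) applies for $m\le327$ and part (b) for $m\ge419$. With $m=327$ and $S=1000$, condition (3.1) cannot certify $R=316$, although every $R$ is attainable. The sensing dictionary in (a) is obtained by solving linear systems.

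Well above the threshold, the factor $d/m$ in Proposition 3.1 should be replaced by $4^{d/m}$.

**Theorem 3.3 (Dynamic range of a random dictionary).** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $\Phi$ be a random dictionary with $Cd^{2/3}\le m\le d$. Then, with probability at least $1-e^{-cm}$:*

*(a) For all $2\le S<K$,*
$$R_S(\Phi)\le C\,\frac KS\,4^{(1+\varepsilon)d/m}.$$

*(b) If also $m\le d/C$, one sensing dictionary is $(S,R)$-separating for all $S<K$ and*
$$1\le R\le\frac KS\,4^{(1-\varepsilon)d/m}.$$
*For each such signal model, $1$-thresholding fails with probability at most $K\exp\big(-cN/(1+RS/m)^2\big)$.*

For $d^{2/3}\ll m\ll d$ the two bounds give $R_S(\Phi)=(K/S)4^{(1+o(1))d/m}$ with probability tending to one. This is the quantisation rule of 6 dB per bit. Each sensing atom has about $d$ free signs with which to satisfy $m$ linear constraints.

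At high redundancy the exponential gain disappears. Restricting a separating sensing dictionary to the first $2d$ atoms and applying (a) gives the following.

**Corollary 3.4.** *There are absolute constants $C,c>0$ such that, for $d\ge C$ and $K\ge2d$, a random dictionary satisfies $R_S(\Phi)\le Cd/S$ for all $2\le S<2d$, with probability at least $1-e^{-cd}$.*

A random dictionary has squared coherence $O(\log K/d)$ with high probability. In this regime, no sensing dictionary improves the admissible product $RS$ in [8] by more than a factor $O(\log K)$. By Lemma 2.1, beyond these upper bounds every $\Psi$ has a signal model on which it fails at least half the time, however many channels are used.

## 4 Unlimited dynamic range

### 4.1 Spirit of the proof

We want $W_{ik}\approx w_k^2+8\cdot\mathbf 1_{i=k}$ for some vector $w$. If $|w_i|$ is huge, a tiny change of this entry raises its square by 8. This handles $d$ atoms, provided the other $m$ coordinates are of moderate size and absorb the change.

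For those $m$ atoms we flip signs on whole groups of coordinates, as in the ambiguities of real phase retrieval [2]. A group needs $m+1$ coordinates. Flipping groups in pairs means that about $\sqrt{2m}$ groups suffice. The pair labelling is the classical one behind the 28 equiangular lines in $\mathbb R^7$ [10].

### 4.2 Proof of Theorem 3.2(a)

Let $\mathcal R$ be the row space of $\Phi$. By full spark, a vector of $\mathcal R$ can be prescribed freely on any $d$ coordinates. Moreover, every set $G$ of at least $m+1$ indices is the exact support of a vector of $\mathcal R$. Indeed, for each $k\in G$ we can prescribe the value 1 at $k$ and 0 outside $G$, and then take a generic combination.

Let $q$ be the least integer with $\binom q2\ge m$. Then $d\ge(m+1)(q+1)$. For $m\ge3$ this follows from $q<\sqrt{2m}+2$, and for $m=1,2$ it is checked directly.

Choose a set $J$ of $m$ indices and label its elements by distinct pairs $A_j\subset\{1,\dots,q\}$. Partition $\bar J$ into groups $G_0,\dots,G_q$ of size at least $m+1$. Choose $u^0,\dots,u^q\in\mathcal R$ such that $u^a$ vanishes on $\bar J\setminus G_a$ and, for $k\in J$,
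$$u^0_k=-1,\qquad u^a_k=\mathbf 1_{a\in A_k}\quad(1\le a\le q).$$
Add to each $u^a$ the multiple $\lambda$ of a fixed vector of $\mathcal R$ with support exactly $G_a$. This preserves the prescribed values. The vector $w=\sum_{a=0}^q u^a$ equals 1 on $J$, and $|w_k|\to\infty$ on $\bar J$ as $\lambda\to\infty$.

For $j\in J$ set
$$M_j=w-2\sum_{a\in A_j}u^a .$$
On $\bar J$ its entries are $\pm w_k$. On $J$ they are $1-2|A_j\cap A_k|$, which is $-3$ for $k=j$ and $\pm1$ otherwise. Hence $W_{jk}=w_k^2+8\cdot\mathbf 1_{j=k}$ for all $k$.

For $i\in\bar J$, let $f^i\in\mathcal R$ agree with $e_i$ on $\bar J$. Set
$$M_i=w+\tau_if^i,\qquad \tau_i=\operatorname{sign}(w_i)\Big(\sqrt{w_i^2+8}-|w_i|\Big).$$
Then $W_{ik}=w_k^2+8\cdot\mathbf 1_{i=k}$ on $\bar J$. On $J$ we have $W_{ik}=(1+\tau_if^i_k)^2\to1=w_k^2$, because $\tau_i\to0$ and $f^i$ does not depend on $\lambda$.

Consequently, uniformly over $x\in[0,R]^K$,
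$$v_i=\sum_kw_k^2x_k+8x_i+o(1)\qquad(\lambda\to\infty).$$
The first term does not depend on $i$. For large $\lambda$, Lemma 2.1 gives the claim. ∎

## 5 Sensing by quantisation

### 5.1 Spirit of the proof

By (2.1), a row with a large diagonal entry and other entries $\pm w_k$ exists when a multiple of $z_i$ is a signed sum of the vectors $w_kz_k$. We approximate it in stages with geometrically decreasing weights, as in successive refinement [5]. The last error is absorbed by atoms of weight zero, where it enters $W$ squared.

### 5.2 A quantisation lemma

**Lemma 5.1.** *For every $\varepsilon\in(0,1/8)$ there are a positive integer $B$ and constants $m_0,c>0$ such that the following holds with $\theta=2^{-(1-3\varepsilon)B}$. Let $m\ge m_0$ and $Bm\le n\le2Bm$, and let $Z$ be an $m\times n$ standard Gaussian matrix. For every fixed $t\in\mathbb R^m$ with $\|t\|\le m$,*
$$\mathbb P\Big(\min_{s\in\{\pm1\}^n}\|t+Zs\|>\theta m\Big)\le e^{-cm}.$$

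For $t=0$, the rate $2^{-n/m}$ is known from Gaussian vector balancing; see Turner, Meka and Rigollet [19]. We need a large target and an exponentially small failure probability. The proof in Appendix B adds one constraint at a time, a method used for the Ising perceptron by Talagrand [18] and by Nakajima and Sun [13].

### 5.3 Proof of Theorem 3.3(b)

We work with $\Gamma$ and dynamic range $2R$, as allowed by Section 2.2. We may assume $\varepsilon<1/8$ and prove the bound with $5\varepsilon$ in place of $\varepsilon$.

Choose a set $J$ of $4m$ indices. In its complement choose disjoint blocks $A_0,\dots,A_{T-1}$ of size $Bm+1$, where
$$T=\Big\lfloor\frac{K-4m}{Bm+1}\Big\rfloor .$$
Put $w_k=\theta^j$ on $A_j$ and $w_k=0$ elsewhere.

Fix $i$ and let $t_0=\frac12\sqrt m\,z_i$. Then $\|t_0\|\le m$ except with probability $e^{-m/2}$. Suppose that $\|t_j\|\le\theta^jm$, and that $t_j$ depends only on $z_i$ and the columns in earlier blocks. The columns in $A_j\setminus\{i\}$ are independent of $t_j$. Lemma 5.1, applied to $\theta^{-j}t_j$, gives signs with
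$$t_{j+1}:=t_j+\theta^j\sum_{k\in A_j\setminus\{i\}}s_{ik}z_k,\qquad\|t_{j+1}\|\le\theta^{j+1}m,$$
except with probability $e^{-cm}$. There are at most $K^2$ pairs $(i,j)$, and $m\ge Cd^{2/3}$. After decreasing $c$, all these steps and (G3) succeed with probability at least $1-e^{-cm}$.

By (G3) there is $y^i$, supported on $J$, with $Zy^i=-t_T$ and $\|y^i\|_\infty\le\theta^T$. The row
$$M_i=\tfrac12\sqrt m\,e_i+\sum_{k\ne i}s_{ik}w_ke_k+y^i$$
satisfies (2.1). For large $m$,
$$w_k^2\le W_{ik}\le w_k^2+\theta^{2T}\quad(k\ne i),\qquad W_{ii}\ge w_i^2+m/5 .$$
If the nonzero entries of $x$ lie in $[1,2R]$, the quantities in Lemma 2.1 therefore satisfy
$$a-b\ge m/5-2RS\theta^{2T},\qquad b\le4RS .$$
So $a-b\ge m/10$ whenever $RS\le m\theta^{-2T}/20$. In that case $\gamma\ge\frac14(1+40RS/m)^{-1}$, which gives the stated failure probability.

Finally, $BT\ge(1-\varepsilon)K/m-B-4$ for large $m$. Hence
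$$\frac m{20}\theta^{-2T}\ge \frac{4^{-B-4}}{20}\,m\,4^{(1-4\varepsilon)K/m}\ge K\,4^{(1-5\varepsilon)d/m}$$
once $d/m$ is large enough. ∎

## 6 Limits on every sensing dictionary

### 6.1 Spirit of the proof

A large dynamic range forces $|M_{ik}|\approx w_k$ off the diagonal. The weights may lie on very different scales, and Section 4 shows that most rows can then be adjusted almost freely. We therefore look only at the $n$ atoms of smallest weight.

About $\sqrt{2n}$ of their rows must be robustly independent. These rows span a subspace close to $\ker Z$ that is described by signs and about $K$ real parameters. Lemma 2.2 limits how close it can be.

Throughout this section, $M$ satisfies (2.1) and comes from an $(S,R)$-separating sensing dictionary, with $2\le S<K$ and $R>1$. We assume
$$\eta:=\Big(\frac{32K}{(S-1)(R-1)}\Big)^{1/2}\le1. \tag{6.1}$$

### 6.2 The interference must be nearly equal

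**Lemma 6.1.** *There are weights $w_k\ge0$ such that, for all but at most one index $i$,*
$$g_i:=W_{ii}-w_i^2>0\qquad\text{and}\qquad E_i:=\sum_{k\ne i}|W_{ik}-w_k^2|\le\eta^2g_i. \tag{6.2}$$

*Proof.* Put $\kappa=\eta^2/16$. For $i\ne\ell$ let $g_{i\ell}=W_{ii}-W_{\ell i}$ and $\Delta_{i\ell}=\max(g_{i\ell},g_{\ell i})$.

Let $u_k=W_{\ell k}-W_{ik}$ for $k\ne i,\ell$, and let $T$ index the $S-1$ largest $|u_k|$. Apply separation to the support $T\cup\{i\}$, with $x_k=R$ for those $k\in T$ with $u_k>0$ and all other variances equal to 1. This gives $g_{i\ell}>\sum_T(Ru_k^+-u_k^-)$. Symmetrically, $g_{\ell i}>\sum_T(Ru_k^--u_k^+)$. Adding the two gives $2\Delta_{i\ell}>(R-1)\sum_T|u_k|$. Hence $\Delta_{i\ell}>0$ and
$$\sum_{k\ne i,\ell}|W_{ik}-W_{\ell k}|\le\kappa\Delta_{i\ell}. \tag{6.3}$$

Relabel so that $\Delta:=\Delta_{12}$ is minimal. Set $w_1^2=W_{21}$, and $w_k^2=W_{1k}$ for $k\ne1$. Then $E_1=0$, $E_2\le\kappa\Delta$ and $g_1,g_2\le\Delta$. For all $i\ne\ell$ we also have $g_{i\ell}\le g_i+E_\ell$.

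Write $\hat g_i=\max(g_i,\Delta)$. For $i\ge3$, both $\Delta_{i1}$ and $\Delta_{i2}$ are at most $2\hat g_i+E_i$. So (6.3) gives
$$E_i\le\kappa(\Delta_{i1}+\Delta_{i2})\le\kappa(4\hat g_i+2E_i).$$
Thus $E_i\le8\kappa\hat g_i$ for every $i$.

If two distinct indices had $g_i,g_\ell<\Delta/2$, then $\Delta_{i\ell}<\Delta/2+8\kappa\Delta\le\Delta$, contradicting minimality. Every index with $g_i\ge\Delta/2$ has $\hat g_i\le2g_i$, and so satisfies (6.2). ∎

Call the indices satisfying (6.2) *regular*. Let $s_{ik}\in\{\pm1\}$ be the sign of $M_{ik}$, chosen arbitrarily at zero. Since $(|M_{ik}|-w_k)^2\le|W_{ik}-w_k^2|$, regular indices satisfy
$$\sum_{k\ne i}(M_{ik}-s_{ik}w_k)^2\le\eta^2g_i. \tag{6.4}$$

### 6.3 The lightest atoms need many dimensions

Let $J$ consist of $n$ indices of smallest weight, and let $w_*=\max_{k\in J}w_k$. For regular $i\in J$ define
$$V_i=(s_{ik}w_k)_{k\in\bar J},\qquad \delta_i=\frac{g_i}{w_*+\sqrt{g_i}} .$$
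On $\bar J$ we have $w_*|M_{ik}-s_{ik}w_k|\le|W_{ik}-w_k^2|$. Combining this with (6.2) and (6.4) gives
$$\|M_{i,\bar J}-V_i\|\le\frac{\eta g_i}{\max(w_*,\sqrt{g_i})}\le2\eta\delta_i. \tag{6.5}$$

The next lemma adapts Gerzon's dimension count for equiangular lines [10], using the fact that a perturbed identity matrix has large rank [1].

**Lemma 6.2.** *Suppose that $Z_J$ has independent columns, and let $h\ge\max(1,\|Z_J^\dagger Z_{\bar J}\|)$. Let $\alpha\in(0,1)$ and $r\ge1$ satisfy*
$$\binom r2+1<(1-\alpha^2)(n-1),\qquad\eta\le\frac\alpha{16h}.$$
*Then there is a set $I\subset J$ of $r$ regular indices such that each $V_i$, $i\in I$, has distance at least $\alpha\delta_i/(8h)$ from the span of the others.*

*Proof.* We claim that no subspace $\mathcal A$ of dimension at most $r-1$ is within $\alpha/(8h)$ of all the vectors $V_i/\delta_i$. Suppose that one is.

By (2.1), $M_{i,J}=HM_{i,\bar J}$ with $H=-Z_J^\dagger Z_{\bar J}$. Using (6.5), we can write
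$$M_{i,J}=a_i+\delta_ib_i,\qquad a_i\in H\mathcal A,\quad\|b_i\|\le\alpha/4 .$$
For $k\in J$, (6.2) gives $|M_{ik}|\le w_*+\sqrt{g_i}$, so $\delta_i|M_{ik}|\le g_i$. Also $\delta_i^2\le g_i$. Squaring $a_i=M_{i,J}-\delta_ib_i$ entrywise yields
$$\Big\|\frac{a_i\circ a_i-w_J\circ w_J}{g_i}-e_i\Big\|\le\eta^2+2\|b_i\|+\|b_i\|^2\le\alpha .$$
The vectors $a_i\circ a_i$ and $w_J\circ w_J$ span a space of dimension at most $\binom r2+1$. The orthogonal projection $\Pi$ onto it satisfies $\|\Pi e_i\|^2\ge1-\alpha^2$ for at least $n-1$ indices. So $\operatorname{tr}\Pi\ge(1-\alpha^2)(n-1)$, a contradiction. This proves the claim.

Now choose $r$ of the vectors $V_i/\delta_i$ spanning the largest volume. This volume is positive by the claim. If one of them were closer than $\alpha/(8h)$ to the span of the others, the claim would supply a replacement of larger volume. ∎

### 6.4 Proof of Theorem 3.2(b)

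Rescaling atoms does not affect whether $R_S$ is finite. It therefore suffices to prove the statement almost surely for $\Gamma$.

Almost surely, every $m\times m$ submatrix of $Z$ is invertible. Then one finite $h=h(Z)$ works in Lemma 6.2 for all $J$ of size $n=m$. Take $r=\lfloor\sqrt{2m}\rfloor$. The hypothesis forces $m\ge13$, so $5\le r\le m/2$ and $\binom r2+1<m-1$. Thus a suitable $\alpha=\alpha(m)$ exists. The hypothesis also gives
$$r(m-r)-r-m>m(\sqrt{2m}-5)\ge d,\qquad\text{that is,}\qquad r(m-r)>K+r. \tag{6.6}$$

Suppose that $R_S(\Gamma)=\infty$. Then $\eta$ can be made arbitrarily small, and Lemma 6.2 supplies a set $I$.

The sign vectors $(s_{ik})_{k\in\bar J}$, $i\in I$, are independent because the $V_i$ are. There are finitely many sign matrices, so each of these vectors has distance at least some $\kappa_0(K)>0$ from the span of the others. Since $w_k\ge w_*$ on $\bar J$, the distance from $V_i$ to the span of the other $V_j$ is at least
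$$\max\Big(\frac{\alpha\delta_i}{8h},\ \kappa_0w_*\Big)\ge\kappa_1\sqrt{g_i}.$$
Here $\kappa_1=\kappa_1(Z)>0$, and we used $\max(\delta_i,w_*)\ge\sqrt{g_i}/2$.

Extend $V_i$ to $\hat V_i\in\mathbb R^K$ by setting $\hat V_{ik}=s_{ik}w_k$ for $k\ne i$ and $\hat V_{ii}=M_{ii}$. Adding coordinates cannot decrease these distances. By (2.1) and (6.4), $\|Z\hat V_i\|\le\eta\sqrt{g_i}\|Z\|$. So (2.2) shows that the projection $P$ onto the span of the $\hat V_i$ satisfies
$$\|ZP\|_*\le r\eta\|Z\|/\kappa_1,$$
which is arbitrarily small.

For fixed $I$ and fixed signs, $\hat V$ depends linearly on the $K+r$ parameters $w_k$ and $M_{ii}$. There are finitely many such families. For each fixed $\rho$ and every $t\in(0,1]$, Lemma 2.2 therefore gives
$$\mathbb P\big(\|Z\|\le\rho,\ R_S(\Gamma)=\infty\big)\le C(K,\rho)\,t^{\,r(m-r)-K-r}.$$
The exponent is positive by (6.6). Let $t\to0$ and then $\rho\to\infty$. ∎

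### 6.5 Proof of Theorem 3.3(a)

Again we work with $\Gamma$, assume $\varepsilon<1/8$, and prove the bound with $5\varepsilon$. Put
$$n=\lfloor\varepsilon m\rfloor,\qquad r=\lfloor\sqrt n\rfloor,\qquad m'=m-n,\qquad\alpha=\tfrac12 .$$
For large $m$, the condition on $r$ in Lemma 6.2 holds, and $m'\ge2r$.

There are at most $(2eK/m)^{m/2}$ sets $J$ of size $n$. Apply (G1), and (G2) with $u=4eK/m$. Except with probability $e^{-K/2}+2^{-m/2}$, we have $\|Z\|\le3\sqrt K$, and
$$h=180(K/m)^{3/2}$$
is admissible in Lemma 6.2 for every $J$. We work on this event.

Define $t$ by $C_0t=2^{-(1+4\varepsilon)K/m}$. Suppose that some separating sensing dictionary has
$$\eta\le10^{-5}\,t\,(m/K)^2. \tag{6.7}$$
Then $\eta\le1/(32h)$, so Lemma 6.2 applies.

For each $J$, choose an $m'\times m$ matrix $Q_J$, depending only on $Z_J$, with orthonormal rows and $Q_JZ_J=0$. For fixed $J$, the matrix $Z'=Q_JZ_{\bar J}$ is standard Gaussian. By (2.1), $Z'M_{i,\bar J}=0$. So (6.5) gives $\|Z'V_i\|\le6\eta\delta_i\sqrt K$. By (2.2) and (6.7), the projection $P$ onto the span of the $V_i$, $i\in I$, satisfies
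$$\|Z'P\|_*\le96\,r\eta h\sqrt K\le tr\sqrt{m'}.$$

There are at most $2^K$ sets $J$ and at most $2^{rK}$ sign matrices with $r$ rows. Once these are fixed, the rows $V_i$ depend linearly on at most $K$ weights. By Lemma 2.2, the probability that (6.7) can occur on our event is at most
$$2^{K+rK}\,(3C_0K^5/t)^K\,(C_0t)^{r(m'-r)} .$$
We have $m'-r\ge(1-2\varepsilon)m$ and $(1+4\varepsilon)(1-2\varepsilon)\ge1+\varepsilon$. The binary logarithm of this bound is therefore at most
$$-K\big(\varepsilon r-2K/m-O(\log K)\big).$$
Since $r\ge\sqrt{\varepsilon m}/2$, $K\le2d$ and $m\ge Cd^{2/3}$, this is at most $-K$ when $C$ is large.

Outside these exceptional events, (6.7) fails for every separating sensing dictionary and all $S$ and $R$. By the definition of $\eta$,
$$(S-1)(R-1)\le C'K(K/m)^4\,4^{(1+4\varepsilon)K/m}\le C''K\,4^{(1+5\varepsilon)d/m},$$
where $C''$ depends only on $\varepsilon$. Passing from $\Gamma$ to $\Phi$ costs a factor of at most 2 in $R$. ∎

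## 7 Conclusions and Outlook

For noiseless Gaussian signals in generic dictionaries, the need for balanced coefficients depends sharply on the excess. Sensing dictionaries remove it when $m$ is below about $(d^2/2)^{1/3}$. In random dictionaries with $d^{2/3}\ll m\ll d$, they relax it by the factor $4^{(1+o(1))d/m}$. For random dictionaries with $K\ge2d$ and $2\le S<2d$, the criterion of [8] is already optimal up to a logarithm.

These results describe the limits of thresholding and are not a practical recommendation. The constructions use many channels, and we have not studied noise. For noiseless signals with $S<d$, subspace methods already succeed in full spark dictionaries with $S$ channels [3]. The signs in Lemma 5.1 are only shown to exist, and we do not know whether the base 4 can be reached in polynomial time. The way in which $R_S$ diverges as $m$ decreases to the threshold also remains open.

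## A Proof of Lemma 2.2

**One subspace.** For a fixed projection $P$ of rank $r$, the nonzero singular values of $Z'P$ are those of an $m'\times r$ standard Gaussian matrix. Their product is distributed as $\prod_{j=\ell+1}^{m'}\chi_j$, with independent chi variables and $\ell=m'-r\ge m'/2$.

If $\|Z'P\|_*\le3tr\sqrt{m'}$, this product is at most $(3t\sqrt{m'})^r$, by the inequality of arithmetic and geometric means. For $j>\ell$,
$$\mathbb E\chi_j^{-\ell}\le\mathbb E\chi_{\ell+1}^{-\ell}=\frac{\int_0^\infty e^{-y^2/2}\,dy}{\int_0^\infty y^\ell e^{-y^2/2}\,dy}\le(C/\ell)^{\ell/2}.$$
Markov's inequality bounds the probability of the event by $(C't)^{r\ell}$.

**A net.** We use the following bound on sign patterns [12, Theorem 6.2.1]. A list of $L\ge D\ge2$ real polynomials of degree at most $k$ in $D$ variables has at most $(50kL/D)^D$ sign patterns in $\{-,0,+\}^L$.

Each entry of $P(y)=V^\star(VV^\star)^{-1}V$ lies in $[-1,1]$. It has the form $p_{ij}(y)/p(y)$, where $p=\det VV^\star>0$ and both polynomials have degree at most $2r$.

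Put $\tau=t/\rho$. Take a grid of $[-1,1]$ with spacing at most $\tau/K$ and at most $4K/\tau$ points. The polynomials $p_{ij}-up$, with $u$ in the grid, have at most $(400K^4/\tau)^D$ sign patterns. Choose one representative $y'$ of full rank for each pattern that admits one.

If $y$ and $y'$ have the same pattern, the entries of their projections differ by at most $\tau/K$. So $\|P(y)-P(y')\|\le\tau$. The difference has rank at most $2r$, and therefore
$$\|Z'(P(y)-P(y'))\|_*\le2rt\qquad\text{when }\|Z'\|\le\rho .$$
The event in the lemma thus forces $\|Z'P(y')\|_*\le3tr\sqrt{m'}$ for some representative. A union bound completes the proof. ∎

## B Proof of Lemma 5.1

Let $\mathcal C=\{\pm n^{-1/2}\}^n$ and $\phi(y)=\exp(-y^2/(2a^2))$, where $0<a\le1$. We first bound the cost of one constraint.

**Lemma B.1.** *There is $C_1=C_1(\varepsilon)>0$, independent of $a$, such that the following holds for $n\ge n_0(\varepsilon,a)$. Let $|\tau|\le1$, let $\nu$ be a probability measure on $\mathcal C$ whose point masses are at most $2^{-\varepsilon n}$, and let $\zeta\in\mathbb R^n$ be standard Gaussian. Then*
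$$F:=\int\phi(\tau+\langle\zeta,u\rangle)\,d\nu(u)\qquad\text{satisfies}\qquad\mathbb E\log_2F\ge\log_2a-C_1 .$$

*Proof.* Choose $b=b(\varepsilon)\in(0,1/4)$ such that the binary entropy of $4b^2$ is at most $\varepsilon/2$. Let $\mathcal H$ be spanned by the top $L$ eigenvectors of $\int uu^\star d\nu$, where $L=L(\varepsilon,a)$ is chosen below. This matrix has trace 1, so its norm on $\mathcal H^\perp$ is at most $1/L$.

*Most points are far from $\mathcal H$.* The unit ball of $\mathcal H$ has a $b$-net of size at most $(3/b)^L$. A point of $\mathcal C$ within $b$ of $\mathcal H$ is within $2b$ of a net point, so their signs differ in at most $4b^2n$ coordinates. There are thus at most $(3/b)^L2^{\varepsilon n/2}$ such points. For large $n$ the remaining points, which we call *far*, have $\nu$-measure at least $1/2$.

*Conditional mean.* Let $\zeta_{\mathcal H}$ be the projection of $\zeta$ onto $\mathcal H$. Put $\bar F=\mathbb E[F\mid\zeta_{\mathcal H}]$ and $y_u=\tau+\langle\zeta_{\mathcal H},u\rangle$. For a far point $u$, with $v=\operatorname{dist}(u,\mathcal H)^2\in[b^2,1]$,
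$$\mathbb E[\phi(\tau+\langle\zeta,u\rangle)\mid\zeta_{\mathcal H}]=\frac a{\sqrt{a^2+v}}\,e^{-y_u^2/(2(a^2+v))}\ge\frac a2\,e^{-y_u^2/(2b^2)} .$$
Let $Q$ be the mean of $y_u^2$ under $\nu$ conditioned on the far points. Then $\mathbb EQ\le2$, and Jensen's inequality gives $\bar F\ge\frac a4e^{-Q/(2b^2)}$.

*Fluctuations.* Since $|\phi'|\le1/a$, the gradient of $F$ along $\mathcal H^\perp$ has norm at most $1/(a\sqrt L)$. The Gaussian Poincaré inequality gives $\mathbb E(F-\bar F)^2\le1/(a^2L)$. Let $\mathcal B=\{F<\bar F/2\}$. Splitting according to whether $Q>\lambda$ gives
$$\mathbb P(\mathcal B)\le\frac2\lambda+\frac{64\,e^{\lambda/b^2}}{a^4L}.$$
Choose $\lambda$, and then $L$, so that this is at most $a^4$.

*Conclusion.* Outside $\mathcal B$ we have $-\ln F\le\ln(8/a)+Q/(2b^2)$. On $\mathcal B$ we use Jensen's bound $-\ln F\le Q'/(2a^2)$, where $Q'=\int(\tau+\langle\zeta,u\rangle)^2d\nu$ satisfies $\mathbb EQ'^2\le10$. By Cauchy–Schwarz,
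$$\mathbb E(-\ln F)\le\ln(8/a)+b^{-2}+\sqrt{10}/2 . \qquad∎$$

*Proof of Lemma 5.1.* Choose $B$ with $4B\,2^{C_1}\le2^{\varepsilon B}$, and set $a=2^{C_1-(1-2\varepsilon)B}$. Then $4Ba\le\theta$, and in particular $a\le1$.

By rotation invariance we may assume $t=\sqrt n\,\tau\mathbf 1$ with $0\le\tau\le1$. Let $\zeta_1,\dots,\zeta_m$ be the rows of $Z$, and define
$$X_j=\sum_{u\in\mathcal C}\prod_{l\le j}\phi(\tau+\langle\zeta_l,u\rangle),\qquad \Xi_j=\max(\log_2X_j,\ \varepsilon n).$$
The sequence $X_j$ decreases from $X_0=2^n$.

If $X_j\le2^{\varepsilon n}$, then $\Xi_{j+1}=\Xi_j$. Otherwise the normalised summands of $X_j$ form a measure as in Lemma B.1, independent of $\zeta_{j+1}$, and $\Xi_{j+1}-\Xi_j\ge\log_2F$. Summing over $j$ gives
$$\mathbb E\,\Xi_m\ge n-m(1-2\varepsilon)B\ge2\varepsilon n .$$
Since $\Xi_m\le n$, we have $X_m>2^{\varepsilon n}$ with probability at least $\varepsilon$. On that event some summand is at least $2^{-n}$, and so
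$$f(Z):=\min_{u\in\mathcal C}\|\tau\mathbf 1+Zu\|\le a\sqrt{2n}.$$

The function $f$ is 1-Lipschitz in the Frobenius norm. Gaussian concentration first gives $\mathbb Ef\le a\sqrt{2n}+\sqrt{2\ln(1/\varepsilon)}$. It then gives $\mathbb P(f>2a\sqrt n)\le e^{-a^2n/8}$ for large $n$. Outside this event,
$$\min_s\|t+Zs\|=\sqrt n\,f(Z)\le2an\le4Bam\le\theta m . \qquad∎$$
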